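# Exact Limits of Finite-Dimensional Energy-to-Peak Filtering for Robustly Stable Lipschitz Descriptor Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best energy-to-peak level that filters of finite order can guarantee is determined for globally Lipschitz descriptor systems with norm-bounded time-varying uncertainty. The systems are robustly stable and impulse-free, every sensor has its own noise, and the estimated output depends only on the differential variables. The filter is a well-posed ODE with a continuous output map. It may be designed for the actual nonlinearity, but the level must be attainable for every nonlinearity with the given Lipschitz constants, under arbitrary known inputs. There are two thresholds $\mu_c\le\mu_f$, each the value of an explicit optimal control problem. Above $\mu_f$, a fixed order suffices for disturbances of all sizes. Between the thresholds, the least order that handles $1\le\|w\|_2\le\Lambda$ grows like $\log\Lambda$. Below $\mu_c$, even causal estimators with unlimited memory fail. Without parametric uncertainty, $\mu_c$ is the worst Kalman filtering gain over the linear time-varying members of the class. If the estimated output is also scalar, $\mu_f$ is obtained by restarting the Riccati equation once from a convex combination of two of its solutions. The ratio $\mu_f/\mu_c$ is unbounded already with four descriptor variables.

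*Keywords:* Robust Filtering, Energy-to-Peak Filtering, Descriptor Systems, Lipschitz Systems, Filter Order, Riccati Equation

## I. Introduction

Descriptor models keep the algebraic constraints of a physical system next to its differential equations. When their state is estimated from noisy data, the largest instantaneous error is often what matters. The energy-to-peak, or $\mathcal L_2$–$\mathcal L_\infty$, criterion bounds this error by a multiple of the $\mathcal L_2$ norm of the disturbance.

For known linear systems, the Kalman filter is optimal for this criterion [2], [3]. Linear matrix inequality (LMI) formulations are given in [4], and exact minimax observers for linear differential-algebraic equations in [5]. For Lipschitz systems, the usual approach fixes a filter structure and derives a matrix test for it; see [6], [7] and the recent $H_\infty$ design [8]. Abbaszadeh [1] posed the energy-to-peak problem for uncertain Lipschitz descriptor systems and proposed a dynamic structure intended to succeed where static gains fail. This raises the question of how far a richer structure can go. Given the system matrices and the Lipschitz constants, which level can be guaranteed by filters of *any* finite order and structure?

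Approximation theory suggests that the answer should be the optimum over all causal estimators. The minimum-energy information state [9] has finite-dimensional approximations [10]. So do fading-memory operators on bounded, slew-limited inputs [11] and stochastic filters on finite horizons [12]. Classical nonexistence theorems such as [13] exclude only exact finite-dimensional realizations.

In this paper we answer the question and show that this expectation is false. We treat robustly stable, impulse-free, globally Lipschitz systems with independent sensor noise and an estimated output free of algebraic variables. For the worst nonlinearity in the class, we determine both the causal limit $\mu_c$ and the finite-dimensional limit $\mu_f$. Their ratio can be arbitrarily large. Each level strictly between them costs a number of states proportional to the logarithm of the dynamic range of the disturbance. The upper and lower bounds match, and $\mu_f$ bounds from below every design of such filters whose guarantee uses only the Lipschitz constants.

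The mechanism is as follows. While the measurement is zero, the filter cannot know the amplitude of the state. It must therefore record how the known input acts on the nonlinearity at every amplitude. A filter of order $n_F$ can do this for at most $n_F$ well-separated amplitudes at a time. Once the measurement departs from zero, it reveals the relevant amplitude, and finitely many states suffice from then on.

Several ingredients are borrowed. Choosing an estimate in an intersection of balls is standard in optimal recovery [14]. Our filter combines the Hamiltonian of [9], the filter bank with static readout of [11], and a variable scale as in quantized control [15]. The lower bound uses a form of Lovász's colorful Helly theorem [16].

Section II states the problem and collects lemmas. Section III constructs the filters, and Section IV proves the matching lower bounds. Section V converts the thresholds into Riccati equations. Section VI gives the example with an unbounded gap.

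## II. Preliminaries and Problem Statement

Consider the uncertain descriptor system

$$
\begin{aligned}
(\Sigma_s):\quad E\dot x&=(A+M_1F(t)N)x+\Phi(x,u)+Bw,\\
y&=(C+M_2F(t)N)x+\Psi(x,u)+Dw,\\
z&=Hx,
\end{aligned}
$$

with $x\in\mathbb R^n$, $z\in\mathbb R^q$, $\operatorname{rank}E=d\ge1$ and $Ex(0)=0$. The known input $u(t)\in\mathbb R^m$, $m\ge1$, is measurable and locally bounded. The unknown matrix $F$ is measurable with $\|F(t)\|\le1$, and $w\in\mathcal L_2$. Vector norms are Euclidean. For a signal, $\|\cdot\|$ is the $\mathcal L_2$ norm on its domain or on the indicated interval. The closed ball with center $z$ and radius $r$ is $\mathbb B(z,r)$. The letter $c$ denotes constants that may change from line to line.

Fix $\gamma_1,\gamma_2\ge0$. Let $\mathcal N$ be the set of pairs $\varphi=(\Phi,\Psi)$ of maps on $\mathbb R^n$ that vanish at $0$ and have Lipschitz constants at most $\gamma_1$ and $\gamma_2$. This set is convex, and it is compact in the metric

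$$\operatorname{dist}(\varphi,\psi)=\sup_x\frac{|\varphi(x)-\psi(x)|}{1+|x|^2}.$$

It is invariant under the scalings $(S_R\varphi)(x)=\varphi(Rx)/R$, $R>0$. A *plant* is a continuous map $u\mapsto\varphi_u=(\Phi(\cdot,u),\Psi(\cdot,u))\in\mathcal N$. The matrices are fixed, and the following assumptions hold throughout.

- **(A1)** The pair $(E,A+M_1FN+\Gamma_1)$ is regular and impulse-free whenever $\|F\|\le1$ and $\|\Gamma_1\|\le\gamma_1$.
- **(A2)** The system $E\dot x=(A+M_1F(t)N+\Gamma_1(t))x$ is exponentially stable, uniformly over measurable $F,\Gamma_1$ with these bounds.
- **(A3)** There is a matrix $D^\sharp$ with $BD^\sharp=0$ and $DD^\sharp=I$.
- **(A4)** $\ker E\subset\ker H$.

Assumptions (A1) and (A2) are the properties of the plant that generalized Lyapunov inequalities such as the one in [1] certify. We do not require a quadratic certificate. Assumption (A3), which is not made in [1], gives each sensor its own noise. Assumption (A4) keeps the algebraic variables, which may be unbounded for $w\in\mathcal L_2$, out of $z$.

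Let $\xi\in\mathbb R^d$ be the component of $x$ in $(\ker E)^\perp$. A *run* is a solution of $(\Sigma_s)$ on an interval, with any initial $\xi$, in which $\varphi_{u(t)}$ is replaced by an arbitrary measurable $\varphi(t)\in\mathcal N$. It starts *from rest* if $\xi$ is initially zero.

**Lemma 1.** *The runs are the solutions of*

$$\dot\xi=f(\xi,w,F,\varphi),\qquad y=h(\xi,w,F,\varphi),\qquad z=H_1\xi,$$

*where $f,h$ are continuous, uniformly Lipschitz in $(\xi,w)$, and zero at $(\xi,w)=0$. There is $c_0\ge1$ such that the difference of two runs with the same $F,\varphi$ and initial time $t_0$ satisfies*

$$\sup_t|\Delta\xi(t)|+\|\Delta\xi\|+\|\Delta y\|\le c_0\big(|\Delta\xi(t_0)|+\|\Delta w\|\big).\tag{1}$$

*On a bounded interval, if $\varphi^k\to\varphi$ in measure and the other data are fixed, then $\xi^k\to\xi$ uniformly and $y^k\to y$ in $\mathcal L_2$.*

**Proof:** For $x\ne\tilde x$ we have $\Phi(x)-\Phi(\tilde x)=\Gamma_1(x-\tilde x)$, where

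$$\Gamma_1=\frac{(\Phi(x)-\Phi(\tilde x))(x-\tilde x)^\top}{|x-\tilde x|^2},\qquad\|\Gamma_1\|\le\gamma_1.\tag{2}$$

The same holds for $\Psi$. Thus the difference of two runs with the same $F,\varphi$ is a run whose nonlinearity is linear at each time.

Use the singular value decomposition of $E$. By (A1), the block of $A+M_1FN+\Gamma_1$ that multiplies the algebraic variable in the algebraic equation is invertible. Its inverse is uniformly bounded by compactness. By (2), the algebraic residual is then a uniformly bi-Lipschitz function of the algebraic variable. Its range is closed, and is open by invariance of domain. So the algebraic equation has a unique solution, which is continuous in all the data and uniformly Lipschitz in $(\xi,w)$. Substitution gives $f$ and $h$, and (A4) gives $H_1$.

Estimate (1) follows from (2) and (A2). The last claim follows from Gronwall's inequality and dominated convergence. ∎

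Three operations on runs will be used repeatedly.

- *Scaling.* Dividing $\xi,w,y$ by $R$ and replacing $\varphi$ by $S_R\varphi$ gives another run.
- *Correction.* Adding $D^\sharp(y'-y)$ to $w$ changes the output to $y'$ and leaves the state unchanged.
- *Restart.* Replacing $\xi(t_0)$ by $0$ changes the later state in the supremum norm, and the later output in $\mathcal L_2$, by at most $c_0|\xi(t_0)|$.

### A. Filter Structure

A *causal estimator* is any rule that assigns $z_F(t)$ to the restriction of $(u,y)$ to $[0,t]$. A *filter of order $n_F$* is a system

$$(\Sigma_o):\quad\dot x_F=g(x_F,u,y),\qquad z_F=\kappa(x_F),\qquad x_F\in\mathbb R^{n_F},$$

with a fixed initial state. The maps $g,\kappa$ are continuous, and $g$ is locally Lipschitz in $x_F$, uniformly for bounded $(u,y)$. Solutions must exist for all $t\ge0$, both along the plant's trajectories and from every initial state under bounded inputs. The filter may depend on the plant.

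Our filters are built from the Hamiltonian

$$\mathcal H(\xi,\lambda;y,\varphi)=\max\{\lambda^\top f(\xi,w,F,\varphi)-|w|^2:\ \|F\|\le1,\ h(\xi,w,F,\varphi)=y\}.$$

Correcting $w=0$ gives a feasible point with $|w|\le c(|\xi|+|y|)$. Hence maximizers exist and satisfy $|w|\le c(|\xi|+|\lambda|+|y|)$. Correcting a maximizer for one set of arguments gives a feasible point for another. It follows that $\mathcal H$ is continuous and locally Lipschitz in $(\xi,\lambda)$, with

$$|\mathcal H|\le c(|\xi|+|\lambda|+|y|)^2,\qquad|\nabla_{\xi,\lambda}\mathcal H|\le c(|\xi|+|\lambda|+|y|)\quad\text{a.e.}\tag{3}$$

Scaling gives $\mathcal H(R\xi,R\lambda;Ry,\varphi)=R^2\mathcal H(\xi,\lambda;y,S_R\varphi)$.

Fix a dense sequence $\omega_1,\omega_2,\dots$ in $\mathbb R^{2d}$. With $\rho_+=\max\{\rho,0\}$, put

$$\mathcal H_0=\rho_+,\qquad\mathcal H_l=\mathcal H(\sqrt{\rho_+}\,\omega_l;y,\varphi)\quad(l\ge1).$$

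The *bank of size $k$ with floor $r\ge0$* is

$$
\begin{aligned}
\dot\rho&=-\rho+r+|y|^2,\\
\dot\eta_{lab}&=-(a+b+2)\eta_{lab}+\rho_+^a\mathcal H_l,\qquad0\le l\le k,\quad1\le a,b\le k.
\end{aligned}\tag{4}
$$

It starts at its equilibrium for $y=0$, $\varphi=0$. For a given plant it is driven by $y$ and $\varphi=\varphi_u$. By (3), the $\rho$-derivative of $\rho^a\mathcal H_l$ is bounded by $c\rho^{a-1}(\rho+|y|^2)$ for $\rho>0$. So (4) is locally Lipschitz in its state. Being a cascade of linear equations, it has global solutions for every locally square integrable $y$.

### B. Disturbance Attenuation Level

Let $e=z-z_F$. An estimator *attains the level $\mu$* if $\|e\|_\infty\le\mu\|w\|$ for all $u,F,w$. By causality, this means $|e(t)|\le\mu\|w\|_{[0,t]}$ for all $t$.

It attains $\mu$ *on the range $\Lambda\ge1$* if $\|e\|_\infty\le\mu\|w\|$ whenever $1\le\|w\|\le\Lambda$. Since the future of $w$ is free, this means

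$$|e(t)|\le\mu\max\{1,\|w\|_{[0,t]}\}\quad\text{whenever }\|w\|_{[0,t]}\le\Lambda.\tag{5}$$

**Definition 1.** Let $0\le s\le T$. A *fork* consists of at most $q+1$ runs from rest on $[0,T]$, called branches, such that

1. all branches have the same output $y$, and $y=0$ on the *silent phase* $[0,s]$;
2. all branches have the same nonlinearity $\varphi(t)$ on $[s,T]$.

Each branch has its own $w_i$ and $F_i$, and its own nonlinearity during the silent phase. The *value* of the fork is the least $\mu\ge0$ for which the balls $\mathbb B(z_i(T),\mu\|w_i\|)$ have a common point. Define

$$\mu_f=\sup\{\text{values of all forks}\},\qquad\mu_c=\sup\{\text{values of forks with }s=0\}.$$

By (1), $\mu_c\le\mu_f\le c_0\|H\|$. For $q=1$, the value of a fork with nonzero disturbances is

$$\frac{|z_1(T)-z_2(T)|}{\|w_1\|+\|w_2\|}.$$

**Remark 1.** These are optimal control problems with finitely many states and controls. Treat the values $\Phi_i(t),\Psi_i(t)$ of the nonlinear terms as controls. The constraints are $|\Phi_i|\le\gamma_1|x_i|$ at all times, $|\Phi_i-\Phi_j|\le\gamma_1|x_i-x_j|$ after time $s$, and the analogous bounds for $\Psi_i$. Equivalence with Definition 1 follows from Filippov's selection lemma and Kirszbraun's theorem [17]. The latter states that a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.

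Three more lemmas are needed. A *history* is a run on $(-\infty,0]$ with $\xi=0$ and $w=0$ on some initial half-line, together with a floor $r\ge0$. Its scale and its *moments* are

$$\rho(t)=r+\int_{-\infty}^te^{\tau-t}|y|^2d\tau,\qquad\eta_{lab}=\int_{-\infty}^0e^{(a+b+2)t}\rho^a\mathcal H_l\,dt.$$

A run from rest on $[0,t]$ becomes a history after a time shift and extension by zero. The state of (4) at time $t$ is then $(\rho(0),\eta)$. Scaling by $R$, with $r$ replaced by $r/R^2$, divides $\rho$ by $R^2$ and $\eta_{lab}$ by $R^{2a+2}$.

**Lemma 2.** *For every $\mu'>\mu_c$ there is $c$ such that every history satisfies $|z(0)|\le\mu'\|w\|+c\sqrt{\rho(0)}$.*

**Proof:** Given $T>0$, (1) provides $t_0\in[-T,0]$ with $|\xi(t_0)|\le c_0\|w\|/\sqrt T$. Also $\|y\|_{[t_0,0]}\le e^{T/2}\sqrt{\rho(0)}$. Restart at $t_0$ and correct the output to zero. Together with the zero run, the resulting run forms a fork without a silent phase, so $|\tilde z(0)|\le\mu_c\|\tilde w\|$. Hence

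$$|z(0)|\le(\mu_c+c/\sqrt T)\|w\|+ce^{T/2}\sqrt{\rho(0)},$$

with $c$ independent of $T$. Take $T$ large. ∎

The next lemma transfers a run from one record $(y,\varphi)$ to another.

**Lemma 3.** *Given $T,K,\varepsilon>0$, there are a compact set $\mathcal V\subset C([-T,0];\mathbb R^d)$ and $\delta_1>0$ with the following property. Let $s\in[-T,0]$, and consider a run on $[s,0]$ with $\sup|\xi|\le K$ and $\|w\|\le K$. Suppose $y'\in\mathcal L_2$ and a measurable $\varphi'(t)\in\mathcal N$ satisfy*

$$\int_s^0\mathcal H(\xi,\lambda;y,\varphi)\,dt\le\int_s^0\mathcal H(\xi,\lambda;y',\varphi')\,dt+\delta_1\quad\text{for all }\lambda\in\mathcal V.\tag{6}$$

*Then there is a run with nonlinearity $\varphi'$ and output $y'$ such that $\xi'(s)=\xi(s)$, $|\xi'(0)-\xi(0)|\le\varepsilon$ and $\|w'\|\le\|w\|+\varepsilon$.*

**Proof:** Let $\beta>0$ and $\delta_1\le1/2$. The functions $\mathbf 1_{[-T,t]}\,e$, with $t\in[-T,0]$ and $e$ a unit vector, form a compact subset of $\mathcal L_2$. Choose a finite $\beta$-net for it consisting of continuous functions $\lambda_j$. Let $\mathcal V$ be the convex hull of the functions $\pm\lambda_j/\beta$.

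Call a pair $(\tilde w,\tilde F)$, with $\tilde w\in\mathcal L_2$ and $\|\tilde F\|\le1$, admissible if $h(\xi,\tilde w,\tilde F,\varphi')=y'$ along the given path $\xi$. For such a pair put

$$v=f(\xi,\tilde w,\tilde F,\varphi')-\dot\xi,\qquad\mathcal J(\lambda)=\|\tilde w\|^2-\|w\|^2-\int_s^0\lambda^\top v\,dt.$$

Fix $\lambda\in\mathcal V$. A measurable selection of maximizers in $\mathcal H(\xi,\lambda;y',\varphi')$ is admissible. Since $\lambda^\top\dot\xi-|w|^2\le\mathcal H(\xi,\lambda;y,\varphi)$, (6) shows that this selection has $\mathcal J(\lambda)\le\delta_1$.

The function $\mathcal J$ depends on the pair only through the finitely many integrals $\|\tilde w\|^2$ and $\int\lambda_j^\top v$. Admissible pairs can be spliced along measurable sets, so Lyapunov's convexity theorem shows that these integrals range over a convex set. Moreover, $\mathcal J$ is affine in them and in $\lambda$, and $\mathcal V$ is compact and convex. The minimax theorem therefore gives one admissible pair with $\mathcal J(\lambda)\le2\delta_1$ for all $\lambda\in\mathcal V$.

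Taking $\lambda=0$ gives $\|\tilde w\|^2\le\|w\|^2+2\delta_1$. Hence $\|v\|\le c$, where $c$ depends only on $T$, $K$ and the system data. Taking $\lambda=\pm\lambda_j/\beta$ gives $|\int\lambda_j^\top v|\le\beta(K^2+1)$. By the net property, $\sup_t|\int_s^tv|\le c\beta$.

Let $\xi'$ solve $\dot\xi'=f(\xi',\tilde w,\tilde F,\varphi')$ from $\xi(s)$. Gronwall's inequality gives $\sup|\xi'-\xi|\le c\beta$. The output of this run is thus within $c\beta$ of $y'$. Correcting it to $y'$ yields $\|w'\|\le\|w\|+\sqrt{2\delta_1}+c\beta$. Choose $\beta$ and $\delta_1$ small. ∎

The last lemma is a form of the colorful Helly theorem [16], proved by the usual extremal argument.

**Lemma 4.** *Let $\mathcal A$ be a finite alphabet, and let a point $g_\alpha\in\mathbb R^{n_F}$ be given for each word $\alpha\in\mathcal A^J$. Put $K_{j,b}=\operatorname{conv}\{g_\alpha:\alpha_j=b\}$. There are $v\in\operatorname{conv}\{g_\alpha\}$ and a set $I$ of at most $n_F$ positions such that $v\in K_{j,b}$ for all $j\notin I$ and all $b\in\mathcal A$.*

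**Proof:** The set $\bigcap_jK_{j,\alpha_j}$ contains $g_\alpha$. Let $v_\alpha$ be its point of least norm. Choose $\alpha$ maximizing $|v_\alpha|$, and put $v=v_\alpha$. If $v=0$, all the $v_\alpha$ vanish and $I=\emptyset$ works.

Otherwise, apply Helly's theorem to the sets $K_{j,\alpha_j}$ and the open ball of radius $|v|$ about the origin. It gives $I$ with $|I|\le n_F$ such that $K_I=\bigcap_{j\in I}K_{j,\alpha_j}$ misses that ball. So $v$ is the unique point of least norm in $K_I$. For $j\notin I$, let $\alpha'$ be $\alpha$ with its $j$th letter replaced by $b$. Then $v_{\alpha'}\in K_I$ and $|v_{\alpha'}|\le|v|$. Hence $v=v_{\alpha'}\in K_{j,b}$. ∎

## III. $\mathcal L_2$–$\mathcal L_\infty$ Filter Synthesis

**Theorem 1.** *Assume (A1)–(A4).*

*(a) For every $\mu>\mu_f$ there are $k$ and a continuous map $\kappa$ such that, for every plant, the bank (4) with $r=0$ and $z_F=\kappa(\rho,\eta)$ attains the level $\mu$. If $w=0$, the error tends to zero exponentially from all consistent initial states of the plant and all initial states of the filter.*

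*(b) For every $\mu>\mu_c$ there is $c$ such that, for every $\Lambda\ge2$, every plant has a filter of order at most $c\log\Lambda$ that attains $\mu$ on the range $\Lambda$.*

*(c) Every plant has a causal estimator that attains $\mu_c$.*

The main step is to show that histories with nearly equal moments can share an estimate.

**Proposition 1.** *Let $\mu>\mu_f$ and $\delta>0$. There is $k$ with the following property. Suppose a family of histories has $\rho(0)\le1$, and that each moment with $l,a,b\le k$ varies by at most $1/k$ over the family. Then the balls*

$$\mathbb B\big(z(0),\,\mu\max\{\|w\|,\delta\}\big)$$

*have a common point. For families whose floors are all at least $\delta$, the same holds for every $\mu>\mu_c$.*

**Proof:** Let $\mu_0$ denote $\mu_f$ in the first case and $\mu_c$ in the second. Suppose the claim fails for every $k$. By Helly's theorem, each failure is witnessed by $q+1$ histories. Index them by $i$ and mark them with a superscript $k$. We pass to subsequences freely.

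*Step 1: Compactness.* We may assume that each sequence $\|w_i^k\|$ is bounded or tends to infinity. Balls of the first kind stay in a fixed bounded set. By Lemma 2 with $\mu_0<\mu'<\mu$, balls of the second kind eventually contain any given bounded set. So there are histories of the first kind, and their balls alone have empty intersection for large $k$. Keep only these, and call one of the remaining indices $0$.

By Lemma 1, the $y_i^k$ are bounded in $\mathcal L_2$, and the $\xi_i^k$ are bounded in the Sobolev space $H^1(-\infty,0)$. So we may assume $\xi_i^k\to\xi_i$ locally uniformly, with $\xi_i\in H^1$. In particular, $\xi_i(t)\to0$ as $t\to-\infty$.

For any of these histories, $p(t)=e^t\rho(t)$ is nondecreasing, lies in $[0,1]$, and satisfies $\dot p\ge e^t|y|^2$. By the selection theorem for monotone functions, we may assume $p_i^k\to p_i$ pointwise.

*Step 2: What the moments determine.* Write $X_i^k\sim X_0^k$ if the difference tends to zero. We have

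$$\eta_{lab}=\int_{-\infty}^0p^a(e^t)^b\,e^{2t}\mathcal H_l\,dt,\qquad\int_{-\infty}^0e^{2t}|\mathcal H_l|\,dt\le c_l\int_{-\infty}^0e^{2t}(\rho+|y|^2)\,dt\le2c_l.$$

Let $\Theta(t,\rho)$ be continuous with compact support in $(-\infty,0]\times(0,\infty)$, and set $\Theta(t,0)=0$. As a function of $(p,e^t)\in[0,1]^2$, the product $e^{-2t}\Theta$ is continuous and vanishes near both axes. By the Weierstrass theorem, it is a uniform limit of linear combinations of the monomials $p^a(e^t)^b$ with $a,b\ge1$. Therefore, for every $l$,

$$\int\Theta(t,\rho_i^k)\,\mathcal H_{l,i}^k\,dt\ \sim\ \int\Theta(t,\rho_0^k)\,\mathcal H_{l,0}^k\,dt.\tag{7}$$

Use $l=0$ with the test function $\Theta/\rho$. Dominated convergence shows that $\int\Theta(t,e^{-t}p_i(t))\,dt$ does not depend on $i$. Hence one $p_i$ cannot vanish on an interval on which another is positive. So

$$s_*=\sup\{t\le0:p_i(t)=0\}\in[-\infty,0]$$

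does not depend on $i$. If the floors are at least $\delta$, then $p_i\ge\delta e^t$ and $s_*=-\infty$.

Now let $\xi(t),\lambda(t)$ be any continuous paths. On the support of $\Theta$, the point $(\xi(t),\lambda(t))/\sqrt\rho$ lies in a compact set. Cover this set by finitely many open balls of radius $\beta\le1$ centered at points $\omega_l$, and take a subordinate partition of unity $\pi_l$. By (3), on the support of $\Theta$,

$$\Big|\mathcal H(\xi,\lambda;y,\varphi)-\sum_l\pi_l\big((\xi,\lambda)/\sqrt\rho\big)\mathcal H_l\Big|\le c\beta(1+|y|).$$

Apply (7) to the test functions $\Theta\pi_l$ and let $\beta\to0$. This gives

$$\int\Theta(t,\rho_i^k)\,\mathcal H(\xi,\lambda;y_i^k,\varphi_i^k)\,dt\ \sim\ \int\Theta(t,\rho_0^k)\,\mathcal H(\xi,\lambda;y_0^k,\varphi_0^k)\,dt.\tag{8}$$

*Step 3: Removing the test function.* Let $s<0$ be a continuity point of every $p_i$. Let $\xi,\lambda$ be continuous on $[s,0]$, and extend them as constants to the left. Choose $0\le\Theta\le1$ that vanishes for $t\le s-\beta$ and equals $1$ on $[s,0]\times[\beta,e^{-s}]$. On $[s,0]$ we have $p\le\rho\le e^{-s}$. So $\Theta(t,\rho_i^k(t))$ equals the indicator of $[s,0]$ outside

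$$Z=[s-\beta,s]\cup\{t\in[s,0]:p_i^k(t)<\beta\}.$$

Since $\dot p\ge e^t|y|^2$,

$$\int_Z|y_i^k|^2dt\le e^{\beta-s}\big(p_i^k(s)-p_i^k(s-\beta)+\beta\big).$$

Let $k\to\infty$ and then $\beta\to0$. This bound tends to zero, and the upper limit of the measure of $Z$ is at most $(s_*-s)_+$. Since $|\mathcal H|\le c(1+|y|^2)$, (8) yields

$$\limsup_k\Big|\int_s^0\big[\mathcal H(\xi,\lambda;y_i^k,\varphi_i^k)-\mathcal H(\xi,\lambda;y_0^k,\varphi_0^k)\big]dt\Big|\le c_1(s_*-s)_+.\tag{9}$$

Here $c_1$ depends only on the system data and on bounds for $|\xi|$ and $|\lambda|$. By (3), the integrals are Lipschitz in $(\xi,\lambda)$ for the supremum norm on bounded sets, uniformly in $k$. Hence (9) holds uniformly over compact sets of paths. It also remains valid with the convergent sequence $\xi_i^k$ in place of $\xi$.

*Step 4: Building a fork.* Fix $\varepsilon>0$. Choose a continuity point $t_0<0$ of all the $p_i$ with $|\xi_i(t_0)|<\varepsilon$ for all $i$. If $s_*$ is finite, also require $t_0<s_*$. Take $\mathcal V$ and $\delta_1$ from Lemma 3, with $T=-t_0$ and $K$ a bound for all $\sup|\xi_i^k|$ and $\|w_i^k\|$.

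If $s_*=-\infty$, put $s=t_0$. Otherwise choose $s\in(t_0,s_*)$ with $c_1(s_*-s)<\delta_1$. In both cases $s$ is a continuity point of all the $p_i$, and $\|y_i^k\|_{[t_0,s]}\to0$.

For large $k$, (9) gives (6) for history $i$ with $(y',\varphi')=(y_0^k,\varphi_0^k)$. Modify each history in three steps:

1. Replace its part on $[s,0]$ by the run from Lemma 3.
2. Restart it at $t_0$.
3. Correct its output to $0$ on $[t_0,s]$ and to $y_0^k$ on $[s,0]$.

The results form a fork on $[t_0,0]$, with no silent phase when $s_*=-\infty$. Its value is thus at most $\mu_0$. For large $k$, the modifications move each $z_i^k(0)$ by at most $c\varepsilon$ and increase each disturbance norm by at most $c\varepsilon$. By (1), this $c$ depends only on the system data. So there is a point $\zeta$ with

$$|z_i^k(0)-\zeta|\le\mu_0\|w_i^k\|+c(1+\mu_0)\varepsilon\quad\text{for all }i.$$

If $c(1+\mu_0)\varepsilon\le(\mu-\mu_0)\delta$, then $\zeta$ lies in all the balls. This is a contradiction. ∎

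**Proof of Theorem 1:** (a) Take $k$ from Proposition 1 with $\delta=1/(2c_0)$. For a bank state $\sigma=(\bar\rho,\bar\eta)$ with $\bar\rho>0$, put $R^2=2\bar\rho$ and

$$O_\sigma=\{(\rho,\eta):\ |\rho-\bar\rho|<\bar\rho/2,\ \ |\eta_{lab}-\bar\eta_{lab}|<R^{2a+2}/(2k)\ \text{ for all }l,a,b\le k\}.$$

Consider all histories with floor $0$ whose bank state lies in $O_\sigma$. After scaling by $R$, they satisfy the hypotheses of Proposition 1 and have $\rho(0)>1/4$. By (1), the scaled disturbances have norm at least $\delta$. Scaling back, we obtain $\zeta_\sigma$ with $|z(0)-\zeta_\sigma|\le\mu\|w\|$ for all these histories.

Choose $\zeta_\sigma=0$ whenever possible. If this is not possible, one of the histories has $|z(0)|>\mu\|w\|$. Lemma 2 then gives $\|w\|\le c\sqrt{\bar\rho}$ for that history. In either case $|\zeta_\sigma|\le c\sqrt{\bar\rho}$.

Let $\pi_\sigma$ be a locally finite partition of unity on $\{\rho>0\}$ subordinate to the sets $O_\sigma$. Put $\kappa=\sum\pi_\sigma\zeta_\sigma$ there, and $\kappa=0$ for $\rho\le0$. Then $|\kappa|\le c\sqrt{\rho_+}$, so $\kappa$ is continuous. The bound $|e(t)|\le\mu\|w\|_{[0,t]}$ follows from convexity of balls when $\rho(t)>0$, and from Lemma 2 when $\rho(t)=0$.

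If $w=0$, then $\xi$ and $y$ decay exponentially by (A2) and (2). Hence so do $\rho$, $\eta$, $z_F$ and $e$.

(b) Take $k$ from the second case of Proposition 1 with $\delta=1/(5c_0)$. Let $J\ge1$ be the least integer with $2^J\ge c_0\Lambda$. Use $J+1$ banks of size $k$, with floors $4^j$ for $0\le j\le J$. The total order is $O(\log\Lambda)$.

Put $\rho^\circ=\rho^{(0)}-1$, where $\rho^{(j)}$ is the scale of bank $j$. Along any run from rest, $\rho^{(j)}=\rho^\circ+4^j$ and $\rho^\circ\le c_0^2\|w\|^2$. Cover $\mathbb R$ by

$$U_0=(-\infty,4),\qquad U_j=(4^{j-1},4^{j+1})\ \ (0<j<J),\qquad U_J=(4^{J-1},\infty).$$

For a filter state $\sigma$, choose $j$ with $\rho^\circ\in U_j$ and put $R^2=5\cdot4^j$. Let $O_\sigma$ consist of the states with $\rho^\circ\in U_j$ whose moments in bank $j$ differ from those of $\sigma$ by less than $R^{2a+2}/(2k)$.

Consider the runs from rest with $\|w\|\le\Lambda$ that lead to $O_\sigma$. After scaling by $R$, they give histories with floor $1/5\ge\delta$ and $\rho(0)\le1$. Before scaling, they satisfy $R\delta\le\max\{1,\|w\|\}$. This is clear for $j=0$, and it follows from $\|w\|\ge2^{j-1}/c_0$ for $j\ge1$. Proposition 1 therefore gives a point $\zeta_\sigma$ within $\mu\max\{1,\|w\|\}$ of the terminal value of $z$ for each of these runs. A partition of unity gives a continuous $\kappa$ satisfying (5).

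(c) Any $q+1$ trajectories of a plant with the same $(u,y)$ on $[0,t]$ form a fork with $s=0$. By Helly's theorem, the balls $\mathbb B(z(t),\mu_c\|w\|_{[0,t]})$ of all such trajectories have a common point. Let $z_F(t)$ be the common point of least norm. ∎

**Corollary 1.** *Assume (A1)–(A4), and consider a plant whose nonlinearity $\varphi$ does not depend on $u$. For this plant, the infimum of the levels attained by filters of finite order equals the infimum $\mu_*$ of the levels attained by causal estimators.*

**Proof:** Restrict Lemma 2 and Proposition 1 to families with floor $0$ whose members share one constant nonlinearity $S_R\varphi$. The nonlinearity on the initial half-line affects neither the state nor the moments, so it can be taken to be $S_R\varphi$ there too. All branches of each fork built in those proofs then have the same constant nonlinearity. After scaling, they are trajectories of the plant with identical data, so the value of the fork is at most $\mu_*$. Both results thus hold for these families with $\mu_*$ in place of $\mu_c$ and $\mu_f$. The proof of Theorem 1(a), using only the histories of this plant, then applies to every $\mu>\mu_*$. ∎

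## IV. Optimality of the Thresholds and of the Order

**Theorem 2.** *Assume (A1)–(A4). There is a plant, with $\Phi,\Psi$ of class $C^\infty$ in $(x,u)$, for which the following statements hold.*

*(a) For every $0\le\mu<\mu_f$ there is $c>0$ such that every filter attaining $\mu$ on the range $\Lambda$ has order $n_F\ge c\log\Lambda-1$. In particular, no filter of finite order attains $\mu$.*

*(b) If $0\le\mu<\mu_c$ and $\Lambda$ is large enough, no causal estimator attains $\mu$ on the range $\Lambda$.*

**Proof:** *Step 1: The plant.* Smooth elements are dense in $\mathcal N$, as one sees by mollifying and subtracting the value at $0$. Assign a dense sequence of them to the integer values of the first component of $u$, and interpolate by a smooth partition of unity. This gives a smooth plant for which $\{\varphi_u\}$ is dense in $\mathcal N$.

Elements with compact support in $\mathbb R^n\setminus\{0\}$ are also dense. Indeed, let $\chi:\mathbb R\to[0,1]$ be $1$-Lipschitz, compactly supported and equal to $1$ on $[-1,1]$. Then

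$$(1+1/L)^{-1}\chi(L^{-1}\log|x|)\,\varphi(x)$$

belongs to $\mathcal N$, because $|\Phi(x)|\le\gamma_1|x|$ and $|\Psi(x)|\le\gamma_2|x|$. It tends to $\varphi$ as $L\to\infty$.

*Step 2: A simple fork.* Let $\mu<\mu_f$, and take a fork of value greater than $\mu$. Emptiness of the intersection of its balls persists under small changes of their centers and radii. By Lemma 1 and output correction, we may therefore assume the following:

- The output $y$ and the nonlinearities $\varphi_i$ are step functions.
- On $[0,s]$, the $\varphi_i$ are constant on the cells of a uniform partition.
- Their values $\psi_b$, $b\in\mathcal A$, on $[0,s]$ are supported in an annulus $1/Q\le|x|\le Q$ with $Q>1$.

Choose $\varepsilon>0$ such that the balls

$$\mathbb B_i=\mathbb B\big(z_i(T),\ \mu(\|w_i\|+\varepsilon)+\varepsilon\big)$$

still have no common point. By Lemma 1 there is $\delta>0$ with the following property. Suppose $\operatorname{dist}(\tilde\varphi_i(t),\varphi_i(t))<\delta$ outside a set of measure at most $\delta$. Then replacing $\varphi_i$ by $\tilde\varphi_i$ and correcting the output to $y$ gives a run with

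$$|\tilde z_i(T)-z_i(T)|\le\varepsilon,\qquad\|\tilde w_i\|\le\|w_i\|+\varepsilon.\tag{10}$$

*Step 3: Independent scales.* Let $R_j=\varrho^j$, where $\varrho>\max\{Q^2,1/\varepsilon\}$. For a word $\alpha\in\mathcal A^J$ put

$$\varphi^\alpha=\sum_{j=1}^JS_{1/R_j}\psi_{\alpha_j}.$$

The summands have disjoint compact supports, so $\varphi^\alpha\in\mathcal N$. Moreover, $S_{R_j}\varphi^\alpha=\psi_{\alpha_j}$ on $Q/\varrho<|x|<\varrho/Q$. The distance between these two elements is therefore at most $2(\gamma_1+\gamma_2)Q/\varrho$. Fix $\varrho$, independently of $J$, so that this is less than $\delta$. By density, there are input values $u_\alpha$ with

$$\operatorname{dist}(S_{R_j}\varphi_{u_\alpha},\psi_{\alpha_j})<\delta,\qquad1\le j\le J.\tag{11}$$

For each $j$, choose also a step input $u^{(j)}$ on $[s,T]$ such that $S_{R_j}\varphi_{u^{(j)}(t)}$ is at distance less than $\delta$ from the common nonlinearity of the fork.

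*Step 4: Hiding one scale from the filter.* Given a filter of order $n_F$, put $J=\lfloor n_Fs/\delta\rfloor+1$ and $g_\alpha=g(\cdot,u_\alpha,0)$. For a forward complete, locally Lipschitz system with inputs in a compact set, the states reachable from a point in bounded time form a bounded set [18, Proposition 5.1]. Cut the fields $g_\alpha$ off outside a neighborhood of this set for the interval $[0,s]$. They become bounded and globally Lipschitz, and no filter trajectory under these inputs on $[0,s]$ changes.

Divide $[0,s]$ into $L$ equal steps refining the partition of Step 2. Define

$$x^0=x_F(0),\qquad x^{l+1}=x^l+(s/L)v^l,$$

where $v^l$ and the exceptional set $I_l$ come from Lemma 4 applied to the points $g_\alpha(x^l)$. Since $|I_l|\le n_F$, some position $j$ belongs to at most $n_FL/J$ of the sets $I_l$. Those steps have total length less than $\delta$.

We now define an input $u_i$ for branch $i$. Suppose $\varphi_i=\psi_b$ on step $l$. Write $v^l$ as a convex combination $\sum\theta_\alpha g_\alpha(x^l)$, using only words with $\alpha_j=b$ if $j\notin I_l$. Apply each value $u_\alpha$ for the fraction $\theta_\alpha$ of the step. On $[s,T]$, put $u_i=u^{(j)}$.

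With $y=0$, the distance $\Delta_l$ between the filter state and $x^l$ satisfies

$$\Delta_{l+1}\le(1+c/L)\Delta_l+c/L^2,\qquad\Delta_0=0.$$

So at time $s$, the filter states of all branches are within $O(1/L)$ of $x^L$. Let $L\to\infty$ along a subsequence on which $j$ is constant and $x^L$ converges. Put $R=R_j$.

*Step 5: Contradiction.* By (11), $\tilde\varphi_i=S_R\varphi_{u_i(t)}$ satisfies the hypothesis of (10). Multiplying the resulting run by $R$ gives a trajectory of the plant with input $u_i$, disturbance $R\tilde w_i$ and output $Ry$. On $[s,T]$ the filter receives the same step signal $(u^{(j)},Ry)$ in all branches. By continuous dependence on the initial state, its outputs $z_F^i(T)$ converge to one point $\zeta$.

Suppose the filter attains $\mu$ on a range $\Lambda\ge\varrho^J\max_i(\|w_i\|+\varepsilon)$. Since $R\varepsilon\ge1$, (5) and (10) give $z_F^i(T)/R\in\mathbb B_i$. Then $\zeta/R$ lies in every $\mathbb B_i$, which is impossible. Hence

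$$\Lambda<\varrho^{\,n_Fs/\delta+1}\max_i(\|w_i\|+\varepsilon).$$

The fork and the numbers $\varepsilon,\delta,\varrho$ were chosen before the filter. This proves (a).

If $\mu<\mu_c$, the fork can be taken with $s=0$. Use $J=1$. All branches then produce exactly the same $(u,y)$, so the same contradiction applies to any causal estimator. This proves (b). ∎

Let $n(\mu,\Lambda)$ be the least integer such that every plant has a filter of at most that order attaining $\mu$ on the range $\Lambda$. Theorems 1 and 2 give, as $\Lambda\to\infty$,

$$
n(\mu,\Lambda)=\begin{cases}O(1),&\mu>\mu_f,\\ \Theta(\log\Lambda),&\mu_c<\mu<\mu_f,\\ \infty\ \text{ for large }\Lambda,&\mu<\mu_c.\end{cases}
$$

**Remark 2.** A continuous output map $\kappa(x_F,u,y)$ with feedthrough cannot attain a level below $\mu_f$ for this plant either. Any trajectory can be continued briefly with $u=0$ and with $y$ corrected to zero, at a vanishing cost in energy. So $\kappa(x_F,0,0)$ would attain the same level. This covers the descriptor filters of [1] whenever their algebraic part has a unique Lipschitz solution. We make no numerical comparison with the LMIs of [1]. As printed, the second of them requires $E^\top P_1>0$, which is impossible for singular $E$.

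## V. Converting the Thresholds into Riccati Equations

In this section $M_1=0$ and $M_2=0$. For a linear element $\varphi(x)=(\Gamma_1x,\Gamma_2x)$ of $\mathcal N$, the system of Lemma 1 is linear, with matrices $A_\Gamma,B_\Gamma,C_\Gamma,D_\Gamma$. By (A3), $D_\Gamma$ has full row rank. For measurable $\Gamma(t)$ with $\|\Gamma_1\|\le\gamma_1$ and $\|\Gamma_2\|\le\gamma_2$, consider

$$\dot P=A_\Gamma P+PA_\Gamma^\top+B_\Gamma B_\Gamma^\top-(PC_\Gamma^\top+B_\Gamma D_\Gamma^\top)(D_\Gamma D_\Gamma^\top)^{-1}(PC_\Gamma^\top+B_\Gamma D_\Gamma^\top)^\top.\tag{12}$$

Let $\mathcal P$ be the set of matrices reachable in (12) from $P=0$, and put

$$\mathcal P_2=\{\theta P_1+(1-\theta)P_2:\ P_1,P_2\in\mathcal P,\ 0\le\theta\le1\}.$$

For a set $\mathcal Q$ of initial matrices, let $\nu(\mathcal Q)$ be the supremum of $\lambda_{\max}(H_1P(T)H_1^\top)^{1/2}$ over all $\Gamma(\cdot)$, $T\ge0$ and $P(0)\in\mathcal Q$.

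**Theorem 3.** *Assume (A1)–(A4), $M_1=0$ and $M_2=0$. Then*

$$\mu_c=\nu(\{0\}),\qquad\nu(\mathcal P_2)\le\mu_f\le\sqrt2\,\nu(\mathcal P_2).$$

*If $z$ is scalar, then $\mu_f=\nu(\mathcal P_2)$.*

**Proof:** Write $\mathcal E(P)=\{P^{1/2}v:|v|\le1\}$. We use the deterministic interpretation of the Kalman filter [2], [3]. For the linear system with given $\Gamma(\cdot)$, and a solution of (12) with $P(s)\ge0$,

$$\mathcal E(P(T))=\{\xi(T):\ \xi(s)=P(s)^{1/2}v,\ \ y=0\text{ on }[s,T],\ \ |v|^2+\|w\|^2\le1\}.\tag{13}$$

*The causal threshold.* A linear run from rest with zero output forms a fork with the zero run, with $s=0$. So (13) gives $\mu_c\ge\nu(\{0\})$.

Conversely, take a fork with $s=0$. By (2), the difference of two branches is a linear run from rest with zero output. Hence $|z_i(T)-z_j(T)|\le\nu(\{0\})\|w_i-w_j\|$. By Kirszbraun's theorem, the map $w_i\mapsto z_i(T)$ extends to $w=0$ with the same Lipschitz constant. Its value there lies in all the balls $\mathbb B(z_i(T),\nu(\{0\})\|w_i\|)$.

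*An identity for ellipsoids.* The set $\mathcal E(\theta P_1+(1-\theta)P_2)$ consists of the vectors $\sqrt\theta P_1^{1/2}v_1+\sqrt{1-\theta}P_2^{1/2}v_2$ with $|v_1|^2+|v_2|^2\le1$. Therefore

$$\bigcup_{0\le\theta\le1}\mathcal E(\theta P_1+(1-\theta)P_2)=\bigcup_{0\le\vartheta\le1}\big(\vartheta\,\mathcal E(P_1)+(1-\vartheta)\,\mathcal E(P_2)\big).\tag{14}$$

The inclusion $\subset$ follows from the Cauchy–Schwarz inequality, and $\supset$ follows by taking $\theta=\vartheta$.

*Upper bounds on $\mu_f$.* Put $\nu=\nu(\mathcal P_2)$. For any fork, let $a_i=\|w_i\|_{[0,s]}$. By (2), each branch is a linear run with zero output on $[0,s]$. So $\xi_i(s)\in a_i\mathcal E(P_i)$ for some $P_i\in\mathcal P$. By (14), $\xi_i(s)-\xi_j(s)\in(a_i+a_j)\mathcal E(Q)$ for some $Q\in\mathcal P_2$. Applying (13) to the difference of the branches on $[s,T]$ gives

$$|z_i(T)-z_j(T)|^2\le\nu^2\big((a_i+a_j)^2+\|w_i-w_j\|_{[s,T]}^2\big)\le\nu^2(\|w_i\|+\|w_j\|)^2.\tag{15}$$

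For $q=1$ this proves $\mu_f\le\nu$.

For general $q$, take orthonormal vectors $e_i$. By the first inequality in (15), the map $(\sqrt2a_ie_i,\ w_i|_{[s,T]})\mapsto z_i(T)$ is $\nu$-Lipschitz. Its $i$th argument has norm at most $\sqrt2\|w_i\|$. Extending the map to the origin gives $\mu_f\le\sqrt2\nu$.

*Lower bound on $\mu_f$.* Let $Q\in\mathcal P_2$ be a convex combination of $P_1,P_2\in\mathcal P$. Take a linear run on $[s,T]$ with zero output, $\xi(s)\in a\,\mathcal E(Q)$ and $a^2+\|w\|^2\le1$, where $a\ge0$. By (14), $\xi(s)=\xi_1-\xi_2$, with $\xi_1\in\vartheta a\,\mathcal E(P_1)$ and $\xi_2\in(1-\vartheta)a\,\mathcal E(P_2)$ for some $\vartheta\in[0,1]$.

By (13), $\xi_1$ and $\xi_2$ can be reached from rest with zero output and disturbance norms at most $\vartheta a$ and $(1-\vartheta)a$. After shifting time and adding an initial period at rest, both are reached at time $s$. Continue with the given $\Gamma(\cdot)$ and the disturbances $\vartheta w$ and $-(1-\vartheta)w$.

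On $[s,T]$ the difference of these two runs is the given run, so their outputs agree. They form a fork with $\|w_1\|+\|w_2\|\le1$ and $z_1(T)-z_2(T)=z(T)$. Its value is at least $|z(T)|$. Taking the supremum and using (13) gives $\mu_f\ge\nu$. ∎

**Remark 3.** Without parametric uncertainty, a causal estimator finds no Lipschitz nonlinearity harder than the worst known linear time-varying one. For a scalar output, the entire cost of finite order is one averaging of two Riccati solutions.

## VI. Illustrative Example

We show that $\mu_f/\mu_c$ is unbounded for $n=4$, $\operatorname{rank}E=3$ and scalar $u,y,z$. Let $0<\varepsilon\le1$, and consider

$$
\begin{gathered}
0=-v_1+w_1,\qquad\dot v_2=-v_2+v_1,\qquad\dot v_3=-\varepsilon v_3,\qquad\dot v_4=-\varepsilon v_4+\varepsilon v_3,\\
y=v_1-2v_2+\varepsilon^2w_2,\qquad z=v_4,
\end{gathered}
$$

where $w_1,w_2$ now denote the components of $w$. Let $W=\operatorname{diag}(K,1,K^{-1},1)$ with $K$ large. Put $x=Wv$ and multiply the state equations by $W$. This defines $A,B,C,D,H$, with $E=\operatorname{diag}(0,1,1,1)$. Take $\gamma_1=K^{-2}$, $\gamma_2=0$, $M_1=0$ and $M_2=0$.

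In the coordinates $v$, a linear nonlinearity has the matrix $W^{-1}\Gamma_1W$. Its $(3,1)$ entry $a(t)$ lies in $[-1,1]$, and its other entries are at most $1/K$ in magnitude. Without those small entries, the system is an impulse-free, uniformly stable cascade. So (A1) and (A2) hold for large $K$. Assumptions (A3) and (A4) are immediate. In the cascade,

$$z(T)=\int_0^TG(T-t)\,a(t)\,w_1(t)\,dt,\qquad G(\tau)=\varepsilon\tau e^{-\varepsilon\tau}.$$

*The causal threshold is small.* Consider a run of the cascade from rest with $y=0$. Then $w_1=2v_2-\varepsilon^2w_2$ and $\dot v_2=v_2-\varepsilon^2w_2$. Integrating backward from $T$ gives

$$w_1(t)=2e^{t-T}v_2(T)+b(t),\qquad\|b\|\le3\varepsilon^2\|w_2\|.$$

We also have

$$|v_2(T)|\le\frac{\|w_1\|}{\sqrt2},\qquad\int_0^\infty G(\tau)e^{-\tau}d\tau\le\varepsilon,\qquad\|G\|=\frac1{2\sqrt\varepsilon}.$$

Hence

$$|z(T)|\le\sqrt2\,\varepsilon\|w_1\|+\tfrac32\varepsilon^{3/2}\|w_2\|\le2.1\,\varepsilon\|w\|.$$

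Now fix $\varepsilon$ and take any linear run from rest with zero output. By uniform stability, removing the small entries changes $z(T)$, and changes $y$ in $\mathcal L_2$, by $O(\|w\|/K)$ uniformly in $T$. After correcting the output to zero, the preceding bound applies. Theorem 3 and (13) give $\mu_c\le3\varepsilon$ for large $K$.

*The finite-dimensional threshold is not small.* Take two branches in which only the $(3,1)$ entry is nonzero, with $a=1$ and $a=-1$ on $[0,s]$. On that interval, drive both by

$$w_1=\sqrt2\,e^{t-s},\qquad w_2=-\sqrt2\,\varepsilon^{-2}e^{-t-s}.$$

Then $v_2=(e^{t-s}-e^{-t-s})/\sqrt2$, so $y=0$. After time $s$, put $w=0$ and $a=0$. The outputs remain equal because $y$ does not involve $v_3$ or $v_4$. This is a fork. At $T=s+1/\varepsilon$ its branches have opposite values of $z$. As $s\to\infty$, we have $\|w\|\to1$ and

$$|z(T)|\to\sqrt2\int_0^\infty G(1/\varepsilon+\tau)e^{-\tau}d\tau=\frac{\sqrt2}{e}\,\frac{1+2\varepsilon}{(1+\varepsilon)^2}>\frac13.$$

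Therefore

$$\mu_c\le3\varepsilon,\qquad\mu_f>\tfrac13.$$

For instance, with $\varepsilon=10^{-3}$ and $K$ large, the smooth plant of Theorem 2 has a causal estimator attaining the level $0.003$. No filter of any finite order attains the level $1/3$ for that plant.

## VII. Conclusion

Under (A1)–(A4), the infimum of the energy-to-peak levels that filters of finite order can guarantee for every plant in a class of uncertain Lipschitz descriptor systems is exactly $\mu_f$. The corresponding causal limit $\mu_c$ can be smaller by any factor, and the levels strictly between the two require an order logarithmic in the dynamic range. The gap comes from the known input: for a plant whose nonlinearity does not depend on it, filters of finite order approach the causal optimum.

The results identify limits and do not give an efficient design algorithm. The bank size is obtained by compactness, and the optimal control problems defining the thresholds are nonconvex. The lower bound concerns a worst-case smooth plant with rapidly switching inputs, and it does not cover filters with discontinuous resets. Unstable plants, higher-index constraints and noise-free sensors are not treated.

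## References

[1] M. Abbaszadeh, "Generalized nonlinear robust energy-to-peak filtering for differential algebraic systems," arXiv:1402.6044, 2014.

[2] D. P. Bertsekas and I. B. Rhodes, "Recursive state estimation for a set-membership description of uncertainty," *IEEE Trans. Automat. Control*, vol. 16, 1971.

[3] A. J. Krener, "Kalman–Bucy and minimax filtering," *IEEE Trans. Automat. Control*, vol. 25, 1980.

[4] K. M. Grigoriadis and J. T. Watson, "Reduced-order $H_\infty$ and $L_2$–$L_\infty$ filtering via linear matrix inequalities," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 33, 1997.

[5] S. Zhuk and M. Petreczky, "Minimax observers for linear DAEs," arXiv:1608.08039, 2016.

[6] R. Rajamani, "Observers for Lipschitz nonlinear systems," *IEEE Trans. Automat. Control*, vol. 43, 1998.

[7] T. Berger and L. Lanza, "Observers for differential-algebraic systems with Lipschitz or monotone nonlinearities," arXiv:1910.03873, 2019.

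[8] R. Sharma and N. K. Tomar, "Functional $H_\infty$ filtering for descriptor systems with incrementally quadratic nonlinearities under disturbances," arXiv:2607.25000, 2026.

[9] R. E. Mortensen, "Maximum-likelihood recursive nonlinear filtering," *J. Optim. Theory Appl.*, vol. 2, 1968.

[10] W. H. Fleming and W. M. McEneaney, "A max-plus-based algorithm for a Hamilton–Jacobi–Bellman equation of nonlinear filtering," *SIAM J. Control Optim.*, vol. 38, 2000.

[11] S. Boyd and L. O. Chua, "Fading memory and the problem of approximating nonlinear operators with Volterra series," *IEEE Trans. Circuits Syst.*, vol. 32, 1985.

[12] D. S. Kalogerias and A. P. Petropulu, "Grid based nonlinear filtering revisited: Recursive estimation and asymptotic optimality," arXiv:1604.02631, 2016.

[13] M. Chaleyat-Maurel and D. Michel, "Des résultats de non existence de filtre de dimension finie," *Stochastics*, vol. 13, 1984.

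[14] M. Milanese and R. Tempo, "Optimal algorithms theory for robust estimation and prediction," *IEEE Trans. Automat. Control*, vol. 30, 1985.

[15] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Automat. Control*, vol. 45, 2000.

[16] I. Bárány, "A generalization of Carathéodory's theorem," *Discrete Math.*, vol. 40, 1982.

[17] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fund. Math.*, vol. 22, 1934.

[18] Y. Lin, E. D. Sontag and Y. Wang, "A smooth converse Lyapunov theorem for robust stability," *SIAM J. Control Optim.*, vol. 34, 1996.
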